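\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,array,cite}
\allowdisplaybreaks[4]

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}

\newcommand{\w}{\boldsymbol\omega}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Et}{\tilde{\mathsf E}}
\newcommand{\Eh}{\hat{\mathsf E}}

\begin{document}

\title{Sample-based Federated Learning via Aggregated Surrogates Needs Polynomially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) via stochastic successive convex approximation (SSCA), a client reports the parameters of a sum of per-sample surrogate functions. Cui, Li, and Ye asked whether this can be faster than stochastic gradient descent (SGD) while aggregation still protects the raw data. We prove lower bounds on the number of communication rounds that hold for all surrogates at once. A message may be a noisy mini-batch sum of arbitrary per-sample vectors, of any dimension. First, for logistic regression on data with margin $\gamma$, every such algorithm using $\mathrm{poly}(1/\gamma)$ samples needs more than $\gamma^{-1/6}$ rounds to reach loss $1/2$. Polynomially many rounds remain necessary with quasi-polynomially many samples. These bounds also hold for statistical query algorithms and sequentially interactive locally private algorithms, for which, to our knowledge, only a single round had been ruled out. Next, under one public convex constraint, polynomially many rounds are necessary even with $\exp(\gamma^{-\Omega(1)})$ samples. For general smooth nonconvex losses, we show that no surrogate improves on the worst-case round complexity of mini-batch SGD by more than a constant factor. Finally, we extend the first bound to two-layer swish networks of any width.
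\end{abstract}

\begin{IEEEkeywords}
Federated learning, stochastic successive convex approximation, round complexity, statistical queries, differential privacy.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Federated learning (FL) trains a model on data that stay with the clients~\cite{fedavg}. Its usual safeguard is aggregation: the server receives sums of per-sample quantities, often with added noise~\cite{secagg,dpsgd}. Every exchange of such sums requires the clients to synchronize, so the number of communication rounds is a central cost.

The summed quantities need not be gradients. In stochastic successive convex approximation (SSCA)~\cite{yang}, each sample contributes a convex surrogate of its loss. Cui, Li, and Ye~\cite{cly} brought SSCA to FL. Their clients send the parameters of the summed surrogates, and their server solves the resulting convex problem. They asked whether this framework can converge faster than mini-batch stochastic gradient descent (SGD), and whether it can keep the protection given by aggregation. Their unconstrained algorithm example turned out to coincide with momentum SGD. The framework, however, admits far richer surrogates, and these can help. Second-order information accelerates logistic regression~\cite{ball}, and cubic surrogates have recently been used in FL~\cite{third}. A surrogate may even describe a loss far from the current model. It is therefore conceivable that good surrogates could train a classifier in a handful of rounds.

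Most round lower bounds do not address this possibility. They restrict the algorithm to a local oracle, such as values and derivatives at query points, or restrict the span of its iterates~\cite{nemirovski,as15,cdhs,novoselov,wang26}.

Arbitrary per-sample statistics have been studied in the statistical query (SQ) model~\cite{kearns} and under local differential privacy (LDP)~\cite{klnrs}. Separations by the amount of interaction are known there for tasks built for the purpose, such as masked parity~\cite{klnrs} and pointer chasing~\cite{jmr}. Smith, Thakurta, and Upadhyay~\cite{stu} asked whether convex learning requires interaction, and proved a logarithmic round bound for local oracles. Following~\cite{df19}, Dagan and Feldman~\cite{dagan} showed that \emph{one-round} algorithms need exponentially many samples to learn large-margin classifiers or convex linear models. This is the closest earlier result. We know of no earlier bound for convex linear models that excludes even two rounds of arbitrary statistics.

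The difficulty comes from convexity and linearity. One can easily hide a chain of secrets in a dataset so that each round uncovers only one of them. However, a linear model can hedge among candidate secrets. In the direct construction, the effect of hedging multiplies along the chain, and a long chain forces an exponentially small margin. We construct a chain along which this effect only adds up. Our contributions are as follows.

\begin{itemize}
\item For logistic regression with margin $\gamma$, we prove that an aggregation algorithm with polynomially many samples needs more than $\gamma^{-1/6}$ rounds to reach loss $1/2$. With quasi-polynomially many samples, it still needs $\gamma^{-\Omega(1)}$ rounds (Theorem~\ref{thm:main}). Neither the message dimension nor the server's computation is restricted. Since SGD needs $\mathcal O(\gamma^{-2})$ rounds, the round complexity is $\gamma^{-\Theta(1)}$.
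\item If the model must lie in a public convex cone, more than $\gamma^{-1/5}$ rounds are needed even with $\exp(\gamma^{-\Omega(1)})$ samples (Theorem~\ref{thm:cone}).
\item For $L$-smooth nonconvex losses with initial gap $\Delta$, finding an $\varepsilon$-stationary point takes $\Omega(L\Delta/\varepsilon^2)$ rounds, which matches mini-batch SGD (Theorem~\ref{thm:nonconvex}).
\item We extend the first bound to both formulations of the two-layer network application in~\cite{cly} (Theorem~\ref{thm:net}).
\end{itemize}

Several ingredients are borrowed. Hiding one secret behind a parity of another is due to~\cite{klnrs}. Replacing the samples in a noisy sum one at a time follows the hybrid argument of~\cite{cheu}. Lemma~\ref{lem:distance} is a sum-check argument~\cite{lfkn} for a Sherali--Adams relaxation~\cite{sa}, in the spirit of no-signaling proofs and their use for linear programs~\cite{krr,kalairegev}. The new step is to combine a parity mask with a hash so that a polynomially long chain fits in one large-margin linear classifier. Table~\ref{tab:notation} collects the main symbols.

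\begin{table}[h]
\centering\scriptsize
\begin{tabular}{|c|l|}\hline
Notation & Description\\\hline
$\w$, $d$ & model and its dimension\\\hline
$R$, $S$, $\rho$ & rounds, total samples drawn, privacy level\\\hline
$\gamma$ & margin\\\hline
$u_1,\dots,u_T$ & hidden keys, of $m$ bits each\\\hline
$h_\zeta$ & hash function with seed $\zeta$\\\hline
$H$, $\theta$ & number of hash values, collision bound\\\hline
$[s]$ & vector representing a function $s$ of the keys\\\hline
\end{tabular}
\caption{Main notation. Logarithms are natural.}\label{tab:notation}
\end{table}

\section{System Setting}\label{sec:setting}
A server is connected to $I$ clients, among which $N$ samples $\x_1,\dots,\x_N$ are divided. The training loss is
\begin{align}
F(\w)\triangleq\frac1N\sum_{n=1}^N f(\w;\x_n),\quad \w\in\R^d.\label{eq:F}
\end{align}
Suppose that the surrogate of $f(\cdot\,;\x)$ in some round is a linear combination of $D$ known functions of $\w$, with coefficient vector $\mathbf q(\x)$. The surrogate of a mini-batch is then described by the sum of the vectors $\mathbf q(\x_n)$. The sample-based examples in~\cite{cly} have this form, and so do Taylor, polynomial, and spline surrogates of any order. We allow $\mathbf q$ to be any map.

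\begin{Def}[Aggregation Algorithm]\label{def:agg}
In each of $R$ rounds, the server issues finitely many simultaneous requests, chosen from the earlier replies and its own randomness. A request specifies a client, a batch size $B$, a map $\mathbf q$ from samples to some $\R^D$, and the law of a noise vector $\boldsymbol\xi\in\R^D$. The client draws $\x_{n_1},\dots,\x_{n_B}$ independently and uniformly from its dataset, draws $\boldsymbol\xi$ independently, and returns
\begin{align}
\mathbf q(\x_{n_1})+\dots+\mathbf q(\x_{n_B})+\boldsymbol\xi .\label{eq:message}
\end{align}
For every possible sample $\x$, the law of $\mathbf q(\x)+\boldsymbol\xi$ must have a density $\Lambda_{\x}$ with respect to the law of $\boldsymbol\xi$, satisfying
\begin{align}
\E\,\Lambda_{\x}(\boldsymbol\xi)^2\le e^{\rho}.\label{eq:renyi}
\end{align}
The batch sizes add up to at most $S$ for every sequence of replies. After the last round, the server outputs a model $\hat\w$. We call this an \emph{$(R,S,\rho)$-aggregation algorithm}.
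\end{Def}

Condition~\eqref{eq:renyi} is the order-two R\'enyi privacy condition~\cite{mironov} for adding one sample to the sum. If $\|\mathbf q\|_2\le1$ and $\boldsymbol\xi\sim\mathcal N(0,\sigma^2\mathbf I)$, it holds with $\rho=1/\sigma^2$ for all $D$ and $B$. Thus the noise need only be comparable to the contribution of one sample, and its effect on a batch average vanishes as $B$ grows.

\begin{Rem}[Other Algorithms Covered]\label{rem:models}
An SQ algorithm asks for $S_0$ full-dataset averages of $[-1,1]$-valued functions and must succeed whenever the answers have error at most $\tau$. With probability $0.99$, it can be simulated in the same number of rounds with $\rho=1$ and $S=\mathcal O(S_0\tau^{-2}\log(2S_0))$. Our bounds therefore apply to noise-free SSCA that tolerates inverse-polynomial errors in polynomially many bounded surrogate parameters. They also apply if each reply is computed from one fresh sample and either is $\rho$-LDP or has at most $e^\rho$ possible values (see Appendix~A).
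\end{Rem}

\begin{Rem}[Need for Noise and Additivity]\label{rem:need}
Without~\eqref{eq:renyi}, the server could collect raw samples in one round. Without the additive form~\eqref{eq:message}, a client with representative data could train the model alone and upload it. No round lower bound of the kind below holds in either case.
\end{Rem}

In our hard instances all clients hold copies of the same dataset, so heterogeneity plays no role. We describe this dataset by its empirical distribution, which has finite support and rational probabilities.

\section{Federated Learning of Linear Classifiers}\label{sec:linear}
In this section, a sample is $\x=(\z,y)$ with $\z\in\R^d$, $\|\z\|_2\le1$, and $y\in\{\pm1\}$. Its loss is the cross-entropy
\begin{align*}
f(\w;\x)=\ell(y\w^{\top}\z),\qquad \ell(r)\triangleq\log(1+e^{-r}).
\end{align*}
The sample is \emph{misclassified} if $y\w^{\top}\z\le0$. A dataset is \emph{$\gamma$-separable} if some unit vector $\w^\star$ satisfies $y_n\z_n^{\top}\w^\star\ge\gamma$ for all $n$. In that case,
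\begin{align}
F(r\w^\star/\gamma)\le \ell(r)\le e^{-r},\quad r\ge0.\label{eq:feasible}
\end{align}

\subsection{Unconstrained Optimization}
We begin with the regularized formulation.
\begin{Prob}[Unconstrained Federated Classification]\label{prob:uncon}
\begin{align*}
\min_{\w}\quad F(\w)+\lambda\|\w\|_2^2 .
\end{align*}
\end{Prob}

\subsubsection{Dataset Description}
Fix integers $k,t\ge1$ and $p\ge\max\{k,2\}$, and a prime $Q>kp$. Put
\begin{align*}
m\triangleq p^k,\qquad H\triangleq Q^t,\qquad\theta\triangleq(kp/Q)^t,
\end{align*}
and let $T\ge1$ be an integer with
\begin{align}
Tm\theta\le 1/5.\label{eq:T}
\end{align}

\emph{Keys and hashes.} A key is a string $v\in\{0,1\}^m$, indexed by the grid $G\triangleq\{0,\dots,p-1\}^k\subset\F_Q^k$. Let $P_v$ be the unique polynomial over $\F_Q$ that has degree less than $p$ in each of its $k$ variables and equals $v$ on $G$. For a seed $\zeta=(\zeta_1,\dots,\zeta_t)\in(\F_Q^k)^t$, define
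\begin{align*}
h_\zeta(v)\triangleq\big(P_v(\zeta_1),\dots,P_v(\zeta_t)\big)\in\F_Q^t .
\end{align*}

\emph{Features.} Let $\mathcal V$ be the set of key tuples $\mathbf v=(v_0,\dots,v_T)$ with $v_0=0$. An \emph{atom} is a nonzero function on $\mathcal V$ that indicates whether $P_{v_j}$ takes prescribed values on a given set of at most $t+p$ points, for one $j\in\{1,\dots,T\}$. The empty set gives the constant $1$. Let $\mathcal A$ be the set of atoms, and put $d\triangleq|\mathcal A|$ and $\Phi(\mathbf v)\triangleq(A(\mathbf v))_{A\in\mathcal A}$. Counting point sets and values gives
\begin{align}
d\le T(Q^{k+1}+1)^{t+p},\quad \|\Phi(\mathbf v)\|_2^2\le T(Q^{k}+1)^{t+p}.\label{eq:size}
\end{align}

For a function $s=\sum_A s_AA$, let $[s]\in\R^d$ be the orthogonal projection of $(s_A)_{A\in\mathcal A}$ onto the span of $\Phi(\mathcal V)$. Then
\begin{align}
\Phi(\mathbf v)^{\top}[s]=s(\mathbf v),\qquad \|[s]\|_2\le\sum\nolimits_A|s_A| .\label{eq:rep}
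\end{align}
The first identity shows that $[s]$ depends only on the function $s$, and does so linearly.

\emph{Gates.} For $c\in\F_Q^t$, $a\in\{-1,0,1\}^m$, and $b\in\{-m,\dots,m+1\}$, define
\begin{align*}
g_{\zeta,c,a,b}(v)\triangleq\one\{h_\zeta(v)=c\}\big(1-(a^{\top}v-b)^2\big),
\end{align*}
where $a^{\top}v$ is computed over the integers. The gate equals $1$ if $h_\zeta(v)=c$ and $a^{\top}v=b$. Otherwise it is at most $0$.

\emph{Samples.} Set
\begin{gather*}
C\triangleq12m^2,\quad\delta\triangleq\frac1{10T},\quad\eta\triangleq\frac1{20d},\\
\beta\triangleq\frac1{(2m+2)H^2},\quad
\epsilon_0\triangleq\min\Big\{\frac1{1600d},\frac{\beta}{400TC}\Big\}.
\end{gather*}
Let $\nu$ be the following law of $(\zeta,c,a,b,\zeta',c')$. All components are independent. The entries of $a$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The seeds $\zeta,\zeta'$, the hash values $c,c'$, and $b$ are uniform on their ranges.

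The dataset $\mu_{\mathbf u}$ depends on hidden keys $\mathbf u\in\mathcal V$. A sample is $(y[s],y)$, where $y$ is a uniform sign and $s$ is an independent random function of one of three types.
\begin{enumerate}
\item \emph{Anchor}, with probability $\frac9{10}$: $s=\epsilon_0$.
\item \emph{Positivity}, with probability $\frac1{20d}$ for each atom $A$: $s=(A+\eta)/2$.
\item \emph{Link $j$}, with probability $\frac1{20T}$ for each $j=0,\dots,T-1$:
\begin{align}
s=\frac{\one\{h_{\zeta'}(v_{j+1})=c'\}-g_{\zeta,c,a,b}(v_j)+\delta}{C}.\label{eq:link}
\end{align}
Here $(\zeta,c,a,b,\zeta',c')$ has the following density with respect to $\nu$:
\begin{align}
1-(-1)^{a^{\top}u_j-b}\,\one\{h_{\zeta'}(u_{j+1})\ne c'\}.\label{eq:density}
\end{align}
\end{enumerate}
The function~\eqref{eq:density} is nonnegative, and it has mean one because the parity of $b$ is uniform. Expanding the square in the gate writes the numerator of~\eqref{eq:link} in terms of atoms on at most $t+2$ points. The absolute coefficients sum to at most $3+(2m+1)^2\le C$. Hence all features have norm at most one, by~\eqref{eq:rep}.

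\emph{Margin.} If the gate is positive at $u_j$, then it equals $1$ and $b=a^{\top}u_j$. The density~\eqref{eq:density} then vanishes unless $h_{\zeta'}(u_{j+1})=c'$. So every link sample has $s(\mathbf u)\ge\delta/C\ge\epsilon_0$. The other two types also have $s(\mathbf u)\ge\epsilon_0$. By~\eqref{eq:rep}, the direction of $\Phi(\mathbf u)$ separates $\mu_{\mathbf u}$ with margin at least
\begin{align}
\epsilon_0/\|\Phi(\mathbf u)\|_2 .\label{eq:margin}
\end{align}

\subsubsection{Round Analysis}
A server that does not know $u_j$ cannot detect the parity term in~\eqref{eq:density}, so it uncovers at most one key per round. On the other hand, link $j$ forces a good model that puts weight on $u_j$ to put nearly as much weight on $u_{j+1}$.

The hash in the gate keeps this transfer nearly lossless. Without it, a small weight on a wrong key could lower the average gate by a multiple of order $m$ of that weight, and the losses would grow geometrically. With it, a wrong key rarely affects the gates that are open at $u_j$. A model need not be a true mixture of keys, but the positivity samples make it behave like one on any $t+p$ points. This is enough to bound the hash collisions.

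\begin{Thm}[Rounds for Logistic Regression]\label{thm:main}
Fix an integer $k\ge2$. For every sufficiently small $\gamma>0$, there is a finite family of $\gamma$-separable datasets in a dimension $d\le1/\gamma$ with the following property. Run any $(R,S,\rho)$-aggregation algorithm satisfying
\begin{align}
R\le\gamma^{-\frac1{2k+2}},\qquad \log S+\rho\le\big(\log\tfrac1\gamma\big)^{k-\frac12}\label{eq:budget}
\end{align}
on a uniformly random member of the family. With probability $1-o(1)$, its output has $F(\hat\w)>1/2$ and misclassifies more than a $\gamma$ fraction of the samples. Here $o(1)\to0$ as $\gamma\to0$, uniformly over algorithms.

On this event, for $\lambda=\gamma^2/100$, the objective of Problem~\ref{prob:uncon} at $\hat\w$ exceeds its minimum by more than $1/3$, and its gradient has norm greater than $\gamma/9$.
\end{Thm}
\begin{IEEEproof}
The proof is given in Appendices A and B.
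\end{IEEEproof}

\begin{Rem}[Comparison with Known Bounds]
The case $k=2$ covers all $S=\mathrm{poly}(1/\gamma)$ and $\rho=\mathcal O(\log(1/\gamma))$, and gives the exponent $1/6$ whatever the degree of the polynomial. With such a budget, noisy mini-batch SGD reaches any fixed positive loss in $\mathcal O(\gamma^{-2})$ rounds, and its accelerated version does so in $\mathcal O(\gamma^{-1})$ rounds~\cite{lan}. Surrogates may lower the exponent, but cannot lower it below $1/6$. The bound of~\cite{dagan} allows more samples than~\eqref{eq:budget} and, for classification, arbitrary predictors. It concerns only $R=1$.
\end{Rem}

\subsection{Constrained Optimization}
We next consider the loss-constrained formulation of~\cite{cly}, together with a closed convex set $\mathcal W$ that is known to the server and does not depend on the data.
\begin{Prob}[Constrained Federated Classification]\label{prob:con}
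\begin{align*}
\min_{\w\in\mathcal W}\quad\|\w\|_2^2\qquad\text{s.t.}\quad F(\w)\le U.
\end{align*}
\end{Prob}

Let $0<U\le1/2$. For $\mathcal W=\R^d$, the problem is feasible by~\eqref{eq:feasible}, and Theorem~\ref{thm:main} shows that even finding a feasible point takes polynomially many rounds. For a suitable $\mathcal W$, this remains true with exponentially many samples.

\begin{Thm}[Rounds under a Public Convex Constraint]\label{thm:cone}
For every sufficiently small $\gamma>0$, there are a closed convex cone $\mathcal W\subset\R^d$ with $d\le1/\gamma$ and a finite family of datasets, each $\gamma$-separable by a unit vector in $\mathcal W$, with the following property. Run any $(R,S,\rho)$-aggregation algorithm satisfying
\begin{align*}
R\le\gamma^{-1/5},\qquad \log S+\rho\le\gamma^{-1/50}/5
\end{align*}
on a uniformly random member of the family. The probability that $\hat\w\in\mathcal W$ and $F(\hat\w)\le1/2$ is $o(1)$.
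\end{Thm}
\begin{IEEEproof}
The proof is given in Appendices A and B.
\end{IEEEproof}

\section{Federated Learning with Nonconvex Losses}\label{sec:nonconvex}
We now drop the linear structure. This allows a simpler construction and a bound that is tight up to a constant.

\begin{Prob}[Smooth Nonconvex Federated Optimization]\label{prob:nonconvex}
Suppose that $\nabla f(\cdot\,;\x)$ is $L$-Lipschitz for every $\x$ and that $F(\mathbf 0)-\inf F\le\Delta$. Find $\w$ with $\|\nabla F(\w)\|_2\le\varepsilon$.
\end{Prob}

\subsection{Loss Description}
We adapt the chain function of~\cite{cdhs}, separate its odd and even links as in~\cite{as15}, and mask each link with a key. Let $m,T\ge1$ be arbitrary. By the Gilbert--Varshamov bound, there are unit vectors $\mathbf c_v$, $v\in\{0,1\}^m$, in dimension $\mathcal O(m)$ with pairwise distances at least $1$. The model $\w=(\w_1,\dots,\w_T)$ consists of $T$ blocks of that dimension, and we put $\w_0\triangleq\mathbf c_0$.

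Given keys $\mathbf u\in\mathcal V$, a sample consists of a uniform bit $e$ and a pair $(M_j,b_j)$ for each $j\in\{0,\dots,T-1\}$ with $j\equiv e\pmod2$. The matrices $M_j\in\F_2^{(m+1)\times m}$ are independent and uniform, and
\begin{align*}
b_j=M_ju_j+(0,u_{j+1})\in\F_2^{m+1}.
\end{align*}
For a key $v$, write $b_j-M_jv=(\sigma_j(v),\pi_j(v))$, where $\sigma_j(v)$ is one bit. Fix a smooth nonincreasing function $\Psi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Define
\begin{align}
f(\w;\x)\triangleq{}&\sum_{j=1}^T\max\{\|\w_j\|_2-1,0\}^2\nonumber\\
&-2\sum_{j\equiv e}\sum_v(-1)^{\sigma_j(v)}\Psi(\|\w_j-\mathbf c_v\|_2)\nonumber\\
&\qquad\times\exp\big(-\tfrac12\|\w_{j+1}-\mathbf c_{\pi_j(v)}\|_2^2\big).\label{eq:ncloss}
\end{align}

\subsection{Round Analysis}
\begin{Thm}[Rounds for Smooth Nonconvex Losses]\label{thm:nonconvex}
There is an absolute constant $c>0$ with the following property. Let $T\triangleq\lfloor cL\Delta/\varepsilon^2\rfloor\ge1$ and $m\ge1$. A rescaling of~\eqref{eq:ncloss} gives instances of Problem~\ref{prob:nonconvex} with $d=\mathcal O(Tm)$ and samples of $\mathcal O(Tm^2)$ bits. For uniformly random keys, every $(R,S,\rho)$-aggregation algorithm satisfying
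\begin{align*}
R<T,\qquad\log(ST)+\rho\le m/4
\end{align*}
succeeds with probability at most $2e^{-m/11}$.
\end{Thm}
\begin{IEEEproof}
The proof is given in Appendices A and C.
\end{IEEEproof}

\begin{Rem}[Optimality of Mini-batch SGD]
SGD solves Problem~\ref{prob:nonconvex} in $\mathcal O(L\Delta/\varepsilon^2)$ rounds once the variance of its gradient estimate is a small multiple of $\varepsilon^2$~\cite{gl}. In the rescaled instances, the data-dependent part of $\nabla f$ has norm $\mathcal O(\varepsilon\sqrt T)$. Gaussian noise with $\rho=1$ and batches of size $\mathrm{poly}(T,m)$ therefore suffice. On this class, the best worst-case gain of SSCA over mini-batch SGD is a constant factor in rounds.
\end{Rem}

\section{Application Examples}\label{sec:application}
The application in~\cite{cly} is a two-layer network without biases. It has $J$ hidden cells with the swish activation $\mathrm{sw}(r)=r/(1+e^{-r})$, a softmax output, and the cross-entropy loss. With two classes, labeled $\pm1$, the difference of the two logits is
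\begin{align*}
\varphi_{\w}(\z)\triangleq\sum_{j=1}^J(\omega_{0,1,j}-\omega_{0,2,j})\,\mathrm{sw}(\w_{1,j}^{\top}\z),
\end{align*}
and the training loss is
\begin{align*}
F_{\rm net}(\w)\triangleq\frac1N\sum_{n=1}^N\ell\big(y_n\varphi_{\w}(\z_n)\big).
\end{align*}
Two formulations are studied in~\cite{cly}. The first minimizes $F_{\rm net}(\w)+\lambda\|\w\|_2^2$. The second minimizes $\|\w\|_2^2$ subject to $F_{\rm net}(\w)\le U$, with $U=0.13$ in the experiments. A wider network does not escape the lower bound in either one.

\begin{Thm}[Rounds for Two-layer Swish Networks]\label{thm:net}
Take the datasets of Theorem~\ref{thm:main} and any width $J\ge2$.
i) The constraint $F_{\rm net}(\w)\le U$ is feasible for every $U>0$. For $\lambda=\gamma/200$, the regularized formulation has optimal value below $0.11$.
ii) Every aggregation algorithm satisfying~\eqref{eq:budget} outputs a network with $F_{\rm net}(\hat\w)>1/2$ with probability $1-o(1)$.
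\end{Thm}
\begin{IEEEproof}
The proof is given in Appendix D.
\end{IEEEproof}

The proof uses only the identity $\mathrm{sw}(r)-\mathrm{sw}(-r)=r$. It therefore applies equally to ReLU, GELU, and softplus.

\section{Conclusions}
We showed that when FL protects its samples by noisy aggregation, no choice of surrogates avoids polynomially many communication rounds, even for logistic regression with identical clients. For general smooth nonconvex losses, mini-batch SGD is already optimal in rounds up to a constant factor. At polynomial sample size and the same privacy level, a superpolynomial saving must therefore come from messages that are not sums of per-sample terms. The multiple local updates suggested as future work in~\cite{cly} are one source of such messages.

Several questions remain. We have not determined the optimal exponent for logistic regression. We do not know whether Theorem~\ref{thm:main} holds with exponentially many samples when there is no public constraint. Finally, our classification bounds concern linear models and the networks of Section~\ref{sec:application}, and do not cover arbitrary predictors.

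\section*{Appendix A: One Key per Round}
Throughout the appendices, $u_0=0$, and random keys $u_1,\dots,u_T$ are independent and uniform on $\{0,1\}^m$.

\begin{Lem}\label{lem:rounds}
Let all clients sample from $\mu_{\mathbf u}$. For $1\le r<T$, let $\mu^{(r)}$ be a sample distribution that depends only on $u_1,\dots,u_r$. Suppose that for each such $r$, all fixed $u_1,\dots,u_{r-1}$, and every fixed map $\Gamma$ from samples to the unit ball of a Hilbert space,
\begin{align}
\E_{u_r,\dots,u_T}\Big\|\int\Gamma\,\mathrm d(\mu_{\mathbf u}-\mu^{(r)})\Big\|\le\kappa.\label{eq:kappa}
\end{align}
Then the output of an $(R,S,\rho)$-aggregation algorithm with $R<T$ can be coupled with a model independent of $u_T$ so that the two differ with probability at most $Se^{\rho/2}\kappa$.
\end{Lem}
\begin{IEEEproof}
Define an ideal run, in which the samples of round $r$ come from $\mu^{(r)}$. By induction, its history before round $r$ is generated from $u_1,\dots,u_{r-1}$ and independent randomness. In particular, its output is independent of $u_T$.

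Fix all keys and one request of round $r$. Let $\|\cdot\|$ denote the $L^2$ norm under the law of $\boldsymbol\xi$. For $B=1$, the real and ideal replies have densities $\int\Lambda_{\x}\,\mathrm d\mu_{\mathbf u}$ and $\int\Lambda_{\x}\,\mathrm d\mu^{(r)}$ with respect to that law. By the Cauchy--Schwarz inequality, their total variation distance is at most
\begin{align}
\Big\|\int\Lambda_{\x}\,\mathrm d(\mu_{\mathbf u}-\mu^{(r)})\Big\|.\label{eq:single}
\end{align}
For general $B$, change the laws of the samples one at a time. With the keys fixed, the other $B-1$ samples contribute an independent additive term, which cannot increase total variation. The distance is thus at most $B$ times~\eqref{eq:single}.

Replies in one round are independent given the keys and the history. Couple the two runs maximally, one reply at a time. The probability that they ever differ is at most the expected sum of the above bounds along the ideal run. Given the ideal history and $u_1,\dots,u_{r-1}$, the requests of round $r$ are fixed, while $u_r,\dots,u_T$ are still independent and uniform. By~\eqref{eq:renyi}, we may apply~\eqref{eq:kappa} to $\Gamma(\x)=e^{-\rho/2}\Lambda_{\x}$. Each request then contributes at most $Be^{\rho/2}\kappa$ in conditional expectation. The batch sizes sum to at most $S$.
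\end{IEEEproof}

The same proof covers the single-sample replies in Remark~\ref{rem:models}, since it only needs densities with second moment at most $e^\rho$ under some reference law. For a $\rho$-LDP reply, take its law on one fixed sample. For a reply with at most $e^\rho$ values, take the uniform law.

We also use the following form of Bessel's inequality. If real functions $\psi_1,\dots,\psi_K$ on a probability space have Gram matrix at most $G_0\mathbf I$, and $\Gamma$ is Hilbert-valued with $\|\Gamma\|\le1$, then
\begin{align}
\frac1K\sum_{i=1}^K\big\|\E[\psi_i\Gamma]\big\|\le\sqrt{G_0/K}.\label{eq:bessel}
\end{align}
Indeed, the Gram bound applied to each coordinate of $\Gamma$ gives $\sum_i\|\E[\psi_i\Gamma]\|^2\le G_0$. The Cauchy--Schwarz inequality then yields~\eqref{eq:bessel}.

\section*{Appendix B: Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:cone}}
We first show that a good model reveals information about $u_T$. For $j=0,\dots,T$, define the agreement function
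\begin{align*}
\alpha_j(\mathbf v)\triangleq\E_\zeta\,\one\{h_\zeta(v_j)=h_\zeta(u_j)\}.
\end{align*}
Note that $\alpha_0=1$. Call a linear functional on the span of $\mathcal A$ \emph{positive} if it is nonnegative on every atom.

\begin{Lem}[Local Proof of Distance]\label{lem:distance}
Every positive functional $\Eh$ satisfies, for all $j$ and all $i\in G$,
\begin{align}
\Eh\big[\alpha_j\one\{v_{j,i}\ne u_{j,i}\}\big]\le\theta\,\Eh[1].\label{eq:distance}
\end{align}
\end{Lem}
\begin{IEEEproof}
The left side vanishes for $j=0$, so let $j\ge1$. A nonnegative function determined by the values of $P_{v_j}$ on at most $t+p$ points is a nonnegative combination of atoms. Thus $\Eh$ preserves any pointwise inequality whose two sides are determined by one such set of points.

Put $Y\triangleq P_{v_j}-P_{u_j}$. Fix $l\in\{1,\dots,t\}$ and $\zeta_1,\dots,\zeta_{l-1}$, and let
\begin{align*}
\chi\triangleq\one\{Y(i)\ne0\}\prod_{l'<l}\one\{Y(\zeta_{l'})=0\}.
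\end{align*}
This function is determined by at most $t$ points. For $x\in\F_Q^k$, let $x^{[r]}$ have the first $r$ coordinates of $x$ and the last $k-r$ coordinates of $i$. Then $x^{[0]}=i$ and $x^{[k]}=x$. If $Y(i)\neq0$ and $Y(x)=0$, then $Y$ changes from nonzero to zero at some step of this path. Hence
\begin{align}
\chi\one\{Y(x)=0\}\le\sum_{r=1}^k\chi\one\{Y(x^{[r-1]})\ne0=Y(x^{[r]})\}.\label{eq:path}
\end{align}
For each $x$, this inequality involves at most $t+k\le t+p$ points.

Now fix $r$ and $x_1,\dots,x_{r-1}$. As $x_r$ varies, $x^{[r]}$ traverses an axis-parallel line through the fixed point $x^{[r-1]}$. On this line, $Y$ has degree less than $p$. If $Y(x^{[r-1]})\ne0$, it has fewer than $p$ zeros there. Therefore
\begin{align}
\E_{x_r}\,\chi\one\{Y(x^{[r-1]})\ne0=Y(x^{[r]})\}\le\frac pQ\,\chi .\label{eq:line}
\end{align}
The restriction of $P_{v_j}$ to the line is determined by $p$ of its values. So~\eqref{eq:line} also involves at most $t+p$ points.

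Apply $\Eh$ to~\eqref{eq:path} and~\eqref{eq:line}, and average over $x$. This gives
\begin{align*}
\E_x\,\Eh\big[\chi\one\{Y(x)=0\}\big]\le\frac{kp}Q\,\Eh[\chi].
\end{align*}
Use this with $x=\zeta_l$ for $l=t,t-1,\dots,1$. The left side of~\eqref{eq:distance} is then at most $\theta\,\Eh[\one\{Y(i)\ne0\}]\le\theta\,\Eh[1]$.
\end{IEEEproof}

Taking $\Eh$ to be evaluation at a point of $\mathcal V$ shows, in particular, that two distinct keys have equal hashes with probability at most $\theta$.

Next, we attach a positive functional to a model $\w$. Put $W\triangleq\w^{\top}[1]$. For each atom $A$, fix $\mathbf v_A\in\mathcal V$ with $A(\mathbf v_A)=1$. If $W>0$, define
\begin{align*}
\Et[s]&\triangleq\w^{\top}[s]/W,\qquad n_A\triangleq\max\{-\Et[A],0\},\\
\Eh[s]&\triangleq\Et[s]+\sum\nolimits_A n_A\,s(\mathbf v_A).
\end{align*}
Then $\Eh$ is positive, since $\Eh[A]\ge\Et[A]+n_A\ge0$. It depends on $\w$ but not on $\mathbf u$.

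\begin{Lem}[A Good Model Reveals the Last Key]\label{lem:reveal}
Suppose that, on $\mu_{\mathbf u}$, the model $\w$ has $F(\w)\le1/2$ or misclassifies at most an $\epsilon_0$ fraction of the samples. Then
\begin{align}
W>0,\qquad\Eh[1]\le1.1,\qquad\Eh[\alpha_T]\ge0.6.\label{eq:event}
\end{align}
\end{Lem}
\begin{IEEEproof}
Call a sample of link $j$ \emph{tight} if
\begin{align*}
c=h_\zeta(u_j),\quad b=a^{\top}u_j,\quad c'=h_{\zeta'}(u_{j+1}).
\end{align*}
The density~\eqref{eq:density} equals one on this event. So the event has probability $\beta$ within the link, and conditioning on it leaves $(\zeta,a,\zeta')$ with their law under $\nu$.

Let $D_j(\mathbf v)\triangleq\sum_{i\in G}\one\{v_{j,i}\ne u_{j,i}\}$. We have $\E_a(a^{\top}(v_j-u_j))^2=D_j/2$. The conditional mean of $Cs$ over the tight samples of link $j$ is therefore
\begin{align*}
\alpha_{j+1}-\alpha_j+\tfrac12\alpha_jD_j+\delta .
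\end{align*}
Summing over $j$, define
\begin{align}
Z\triangleq\frac{20TC}{\beta}\int_{\rm tight}s\,\mathrm d\mu_{\mathbf u}
=\alpha_T-0.9+\frac12\sum_{j<T}\alpha_jD_j .\label{eq:Z}
\end{align}
We claim that, under either hypothesis,
\begin{align}
W>0,\qquad\sum\nolimits_An_A\le0.1,\qquad\Et[Z]\ge-0.1.\label{eq:claim}
\end{align}

First suppose that $F(\w)\le1/2$. The anchor gives $0.9\,\ell(\epsilon_0W)\le1/2$. Since $0.9\,\ell(1/4)>1/2$, we obtain $W>1/(4\epsilon_0)$. The margin of $\w$ on a sample is $W\Et[s]$, and $\ell(r)\ge\max\{-r,0\}$. The positivity samples thus give
\begin{align*}
\frac W{40d}\sum\nolimits_A\max\{-\Et[A]-\eta,0\}\le\frac12 .
\end{align*}
Hence $\sum_An_A\le d\eta+80d\epsilon_0\le0.1$. In the same way, the tight samples give $-\frac{\beta W}{20TC}\Et[Z]\le\frac12$. Hence $\Et[Z]\ge-40TC\epsilon_0/\beta\ge-0.1$.

Now suppose that at most an $\epsilon_0$ fraction is misclassified. The anchor and each positivity function have probability greater than $\epsilon_0$, so they are classified correctly. This gives $W>0$ and $\sum_An_A\le d\eta\le0.1$. Every atom then satisfies
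\begin{align*}
-0.1\le\Et[A]\le\Eh[A]\le\Eh[1]\le1.1 .
\end{align*}
The absolute coefficients of a link function sum to at most one, so $\Et[s]\ge-1.1$ for every link sample. Moreover, $\Et[s]>0$ outside a set of probability at most $\epsilon_0$. By~\eqref{eq:Z}, $\Et[Z]\ge-22TC\epsilon_0/\beta\ge-0.1$. This proves~\eqref{eq:claim}.

By~\eqref{eq:claim}, $1\le\Eh[1]\le1.1$. Since $Z\ge-1$ pointwise, we also have $\Eh[Z]\ge\Et[Z]-\sum_An_A\ge-0.2$. On the other hand, Lemma~\ref{lem:distance} and~\eqref{eq:T} give
\begin{align*}
\Eh[Z]\le\Eh[\alpha_T]-\Big(0.9-\frac{Tm\theta}2\Big)\Eh[1]\le\Eh[\alpha_T]-0.8 .
\end{align*}
Combining the last two bounds yields~\eqref{eq:event}.
\end{IEEEproof}

\begin{Lem}\label{lem:fail}
Suppose that $R<T$ and $\log S+\rho\le m/4$. For random keys, the output of an $(R,S,\rho)$-aggregation algorithm on $\mu_{\mathbf u}$ satisfies~\eqref{eq:event} with probability at most
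\begin{align*}
2\sqrt{\theta+2^{-m}}+e^{-m/11}.
\end{align*}
\end{Lem}
\begin{IEEEproof}
Obtain $\mu^{(r)}$ by replacing the density~\eqref{eq:density} with $1$ in all links $j\ge r$. The result depends only on $u_1,\dots,u_r$. The vector $a$ is uniform modulo $2$, so the $2^m$ functions $(-1)^{a^{\top}u}$, $u\in\{0,1\}^m$, are orthonormal under $\nu$.

Fix $j\ge r$ and $u_{j+1}$. Absorb the factor $(-1)^b\one\{h_{\zeta'}(u_{j+1})\ne c'\}$ into $\Gamma$, and apply~\eqref{eq:bessel} to the average over $u_j$. Link $j$ contributes at most $2^{-m/2}/(20T)$ to the left side of~\eqref{eq:kappa}. So~\eqref{eq:kappa} holds with $\kappa=2^{-m/2}$. By Lemma~\ref{lem:rounds}, the output agrees with a model independent of $u_T$ except with probability at most $e^{m/4}2^{-m/2}\le e^{-m/11}$.

It remains to bound the probability of~\eqref{eq:event} for a fixed model and a uniform $u_T$. We may assume $W>0$ and $\Eh[1]\le1.1$, as these conditions involve the model alone. Put $p_\zeta(c)\triangleq\Pr\{h_\zeta(u_T)=c\}$. Positivity of $\Eh$ and Jensen's inequality give
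\begin{align*}
\E_{u_T}\Eh[\alpha_T]&=\E_\zeta\sum\nolimits_cp_\zeta(c)\,\Eh\big[\one\{h_\zeta(v_T)=c\}\big]\\
&\le1.1\,\E_\zeta\max_cp_\zeta(c)\\
&\le1.1\Big(\E_\zeta\sum\nolimits_cp_\zeta(c)^2\Big)^{1/2}.
\end{align*}
The last expectation is the probability that two independent keys have equal hashes, which is at most $\theta+2^{-m}$. Since $\Eh[\alpha_T]\ge0$, Markov's inequality completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $k\ge2$ and let $p\to\infty$. Take $t=\lceil p\log p\rceil$, and use Bertrand's postulate to choose a prime $Q$ between $e^{(\log p)^2}$ and $2e^{(\log p)^2}$. Then
\begin{align}
\log H=(1+o(1))\,p(\log p)^3.\label{eq:H}
\end{align}
Each of $m$, $Q^p$, $(kp)^t$, and $2^{t+p}$ is $H^{o(1)}$. Set $T=\lfloor1/(5m\theta)\rfloor$, so that~\eqref{eq:T} holds and $T=H^{1-o(1)}$. By~\eqref{eq:size},
\begin{align*}
d\le H^{k+2+o(1)},\qquad\|\Phi(\mathbf u)\|_2^2\le H^{k+1+o(1)}.
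\end{align*}
Since $TC/\beta=H^{3+o(1)}$, we have $\epsilon_0\ge H^{-k-2-o(1)}$. The margin~\eqref{eq:margin} is thus at least $H^{-(3k+5)/2-o(1)}$.

Because $k\ge2$, we can fix a number $\vartheta$ with
\begin{align*}
\frac1{2k+2}<\vartheta<\frac2{3k+5}.
\end{align*}
By~\eqref{eq:H}, we can choose $p$ as a function of $\gamma$ so that $H=\gamma^{-\vartheta+o(1)}$. For small $\gamma$, the quantity~\eqref{eq:margin} is then at least $\gamma$, and so is $\epsilon_0$. Also $d\le1/\gamma$, $T>\gamma^{-1/(2k+2)}$, and $m=(\log\frac1\gamma)^{k-o(1)}$. Hence~\eqref{eq:budget} implies the hypotheses of Lemma~\ref{lem:fail}. Lemmas~\ref{lem:reveal} and~\ref{lem:fail} now prove the first assertion for the family $\{\mu_{\mathbf u}\}$.

For $\lambda=\gamma^2/100$, \eqref{eq:feasible} with $r=3$ bounds the optimal value of Problem~\ref{prob:uncon} by $e^{-3}+0.09<0.14$. The gap at $\hat\w$ therefore exceeds $1/3$. The objective is $2\lambda$-strongly convex, so its squared gradient norm at $\hat\w$ exceeds $4\lambda/3>(\gamma/9)^2$.
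\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cone}]
Use the same construction with
\begin{align*}
k=t=1,\quad p=m=\lfloor\gamma^{-1/50}\rfloor,\quad T=\lfloor\gamma^{-1/5}\rfloor+1,
\end{align*}
and a prime $Q\in[5Tm^2,10Tm^2]$. Then $\theta=m/Q$ and~\eqref{eq:T} holds. This time, keep in $\mathcal A$ only the constant $1$ and the nonzero products of a function $\one\{h_\zeta(v_j)=c\}$ with at most two bits of $v_j$. These atoms suffice to expand all samples, with the same coefficient bounds. Now
\begin{align*}
d&\le1+TQ^2(m+1)^2=\mathcal O(T^3m^6),\\
\|\Phi(\mathbf v)\|_2^2&\le1+TQ(m+1)^2=\mathcal O(T^2m^4),
\end{align*}
and $1/\epsilon_0=\mathcal O(T^3m^7)$. The reciprocal of~\eqref{eq:margin} is $\mathcal O(T^4m^9)=\mathcal O(\gamma^{-0.98})$. For small $\gamma$, the margin is therefore at least $\gamma$, and $d\le1/\gamma$.

Let $\mathcal W$ be the cone generated by the finite set $\Phi(\mathcal V)$. It is closed, does not depend on $\mathbf u$, and contains the separating direction. For $\w\in\mathcal W$ with $W>0$, the functional $\Et=\Eh$ is the expectation under a probability distribution on $\mathcal V$. Two distinct polynomials of degree less than $m$ agree at fewer than $m$ points. So~\eqref{eq:distance} holds pointwise, and hence for $\Eh$.

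The case $F(\w)\le1/2$ of Lemma~\ref{lem:reveal} uses the discarded atoms only through~\eqref{eq:distance}. It therefore remains valid for $\w\in\mathcal W$. Lemma~\ref{lem:fail} is unchanged, and its hypotheses hold because $R<T$ and $\gamma^{-1/50}/5\le m/4$. The theorem follows.
\end{IEEEproof}

\section*{Appendix C: Proof of Theorem~\ref{thm:nonconvex}}
First, we check smoothness. The first sum in~\eqref{eq:ncloss} has a $2$-Lipschitz gradient. Every other summand is smooth, with Hessian norm bounded by an absolute constant. For fixed $j$, the supports of these summands have disjoint interiors. Different $j$ of the same parity involve disjoint blocks. Hence $\nabla f(\cdot\,;\x)$ is $L_0$-Lipschitz for an absolute constant $L_0$.

Next, we locate the points with small gradient. For $v\ne u_j$, the pair $(\sigma_j(v),\pi_j(v))$ is uniform, so its summand has mean zero. For $v=u_j$, the pair is $(0,u_{j+1})$. With $r_j\triangleq\|\w_j-\mathbf c_{u_j}\|_2$, so that $r_0=0$, we obtain
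\begin{align*}
F(\w)=\sum_{j=1}^T\Big(\max\{\|\w_j\|_2-1,0\}^2-\Psi(r_{j-1})e^{-r_j^2/2}\Big).
\end{align*}
In particular, $F(\mathbf 0)-\inf F\le T$.

Suppose that some $r_j$ exceeds $1/4$, and take the first such $j$. Differentiate $F$ in block $j$ along the unit vector $(\w_j-\mathbf c_{u_j})/r_j$. There are at most three contributions.
\begin{itemize}
\item Since $\Psi(r_{j-1})=1$, the term containing $e^{-r_j^2/2}$ contributes $r_je^{-r_j^2/2}$. This is positive, and it exceeds $1/31$ if $r_j\le3$.
\item The term containing $\Psi(r_j)$, if present, contributes a nonnegative amount because $\Psi$ is nonincreasing.
\item The function $\max\{\|\w_j\|_2-1,0\}^2$ is convex and vanishes at $\mathbf c_{u_j}$. It contributes at least its value divided by $r_j$. This is nonnegative, and it is at least $(r_j-2)^2/r_j\ge1/3$ if $r_j\ge3$.
\end{itemize}
Thus $\|\nabla F(\w)\|_2\le1/31$ forces $r_T\le1/4$. A fixed model meets this condition for at most one value of $u_T$.

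Then, we verify~\eqref{eq:kappa}. Obtain $\mu^{(r)}$ by making $b_j$ independent and uniform for every $j\ge r$, and make these changes one link at a time. Relative to a uniform pair $(M,b)$, the true law of link $j$ has density $1+\psi_{u_j,u_{j+1}}$, where
\begin{align*}
\psi_{u,u'}(M,b)\triangleq2^{m+1}\one\{b=Mu+(0,u')\}-1 .
\end{align*}
The inner product of $\psi_{u,u'}$ and $\psi_{v,v'}$ is $0$ if $u\ne v$, and $2^{m+1}\one\{u'=v'\}-1$ if $u=v$. The Gram matrix of these $2^{2m}$ functions is therefore at most $2^{m+1}\mathbf I$.

The other links in the same sample involve neither $u_j$ nor $u_{j+1}$. We may thus fix the other keys, average $\Gamma$ over those links, and apply~\eqref{eq:bessel} to the average over $(u_j,u_{j+1})$. Summing over the links gives~\eqref{eq:kappa} with $\kappa=T2^{-m/2}$, since each link is present with probability $1/2$ and $\frac12\cdot2^{(1-m)/2}\le2^{-m/2}$. By Lemma~\ref{lem:rounds}, the probability that $\|\nabla F(\hat\w)\|_2\le1/31$ is at most
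\begin{align*}
2^{-m}+STe^{\rho/2}2^{-m/2}\le2e^{-m/11}.
\end{align*}

Finally, put $s_0\triangleq31\varepsilon L_0/L$ and replace $f(\w;\x)$ with $31\varepsilon s_0f(\w/s_0;\x)$. The gradient becomes $L$-Lipschitz, the threshold $1/31$ becomes $\varepsilon$, and the initial gap is at most $961L_0\varepsilon^2T/L$. The theorem follows with $c=1/(961L_0)$.

\section*{Appendix D: Proof of Theorem~\ref{thm:net}}
For i), let $r>0$ and $a\triangleq\sqrt{r/\gamma}$. Choose $\w_{1,1}=-\w_{1,2}=a\w^\star$ and $\omega_{0,1,1}=-\omega_{0,1,2}=a$, and set all other weights to zero. Since $\mathrm{sw}(x)-\mathrm{sw}(-x)=x$, we have $\varphi_{\w}(\z)=(r/\gamma)\z^{\top}\w^\star$. Thus $F_{\rm net}(\w)\le e^{-r}$ and $\|\w\|_2^2=4r/\gamma$. Large $r$ gives feasibility. For $r=3$ and $\lambda=\gamma/200$, the regularized objective is at most $e^{-3}+0.06<0.11$.

For ii), associate with any network the linear model
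\begin{align*}
\mathbf w\triangleq\frac12\sum_{j=1}^J(\omega_{0,1,j}-\omega_{0,2,j})\,\w_{1,j}.
\end{align*}
The same identity gives $\varphi_{\w}(\z)-\varphi_{\w}(-\z)=2\mathbf w^{\top}\z$. In $\mu_{\mathbf u}$, the samples $(\z,1)$ and $(-\z,-1)$ have equal probability. By the convexity of $\ell$,
\begin{align*}
\tfrac12\ell\big(\varphi_{\w}(\z)\big)+\tfrac12\ell\big(-\varphi_{\w}(-\z)\big)\ge\ell(\mathbf w^{\top}\z).
\end{align*}
Hence $F_{\rm net}(\w)\ge F(\mathbf w)$. The server can compute $\mathbf w$ from its output without further communication, so Theorem~\ref{thm:main} applies to $\mathbf w$ and proves ii).

\end{document}
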